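# Comparing Decentralized Architectures on Prefix-Closed Problems without a Globally Observed Event

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ritsuka and Rudie compare fusion rules by looking for a morphism between their decision graphs. We study the comparison of finite rules when no event is observed by all agents and decisions are required along a prefix-closed language. The latter requirement arises in fault diagnosis, and in control when the fused decision must be defined after every legal string. Fix a rule $g$ and ask whether it is at least as permissive as a given, possibly partial, rule $f$. For control we classify every total $g$. A morphism test answers the question if $g$ is a priority rule, a parity test answers it if $g$ is the two-agent exclusive-or, and the question is undecidable in all other cases. For both control and diagnosis, and for every possibly partial $g$ that can overrule some agent, either the morphism test is always right or the question is undecidable. One finite check on $g$ tells which. For diagnosis, comparing two given total rules is undecidable already for two agents.

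## 1 Introduction

In a decentralized discrete-event problem, the decisions of local agents are combined by a fusion rule, also called an architecture. Many rules have been proposed for control [3–8] and for diagnosis [9]. Each new rule raises the question of whether it solves every problem that an older one solves.

Ritsuka and Rudie [1] showed that $g$ solves every problem that $f$ solves exactly when there is a morphism from the decision graph of $f$ to that of $g$. For finite rules this is an algorithm. Their argument has two steps:

1. A morphism lets each agent translate its current $f$-decision into a $g$-decision.
2. The decision graph of $f$ is itself a problem, and a solution of it under $g$ is a morphism.

The problem in the second step asks for a verdict only after all agents have received their inputs. A diagnoser, however, must avoid false alarms throughout a fault-free run, and supervisors that drive an actuator continuously must never conflict. If some event is seen by all agents, it can mark the end of the input, and the argument survives. Otherwise some agent keeps its decision at every step. Past decisions then carry information, and a translation with memory may exist where no morphism does.

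We determine how far the morphism approach extends to this setting. All rules are finite, and agents observe the plant through masks. For control, we classify all total rules $g$ by whether comparison with $g$ is decidable (Theorem 4.7). It is undecidable even for majority voting among three agents. For control and diagnosis alike, if $g$ can overrule an agent, then comparison with $g$ is decided either by morphisms or by no algorithm at all (Theorem 4.4). In both results the other rule may be partial, as in [1]. For diagnosis, undecidability persists when both rules are total and both are inputs (Theorem 4.10).

The closest undecidability results concern the solvability of a *given plant*. Tripakis [10] treats unrestricted fusion, and Yin [11] treats exclusive-or. Cuvelier and Morvan [12] show that the existence of a homomorphism from a given automatic structure to a fixed finite structure is decidable exactly when the latter has finite duality. Our input is only a finite table, and the boundary is different: two-agent exclusive-or has undecidable solvability but decidable comparison for control.

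Several ideas in the proofs come from elsewhere. The word problem for groups was used to prove undecidability of wait-free tasks in [13, 14]. Our power system adapts the power-set test for tree duality of Feder and Vardi [15], and we use a bounded-degree form of the sparse incomparability lemma [15–17]. The group in the reduction follows the idea of the Adian–Rabin construction [18], and the charts are modelled on Milnor's join construction [19].

The paper is organized as follows:

- Section 2 defines the two types of problems.
- Section 3 derives from each rule the hardest problems that it solves.
- Section 4 gives the dichotomy and the classification. The main reduction is proved in the Appendix.

## 2 Prefix-Closed Decentralized Problems

Throughout, the agents are $\mathcal N=\{1,\dots,n\}$ with $n\ge2$.

**Definition 2.1 (Rules and Morphisms).** A *system* $X$ consists of finite nonempty sets $X_1,\dots,X_n$ of *decisions*, regarded as pairwise disjoint, and a set of *nodes*. A node is a tuple in $X_1\times\dots\times X_n$ together with a *colour*, $0$ or $1$.

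A *rule* is a system in which no tuple has both colours. We write $f(t)$ for the colour of a node $t$ of a rule $f$. A rule is *total* if every tuple has a colour.

A *morphism* $X\to Y$ is a family of maps $h_i\colon X_i\to Y_i$ that sends nodes to nodes of the same colour.

For rules, these are the morphisms of decision graphs in [1]. The condition on edges imposed there says that the $i$-th coordinate of the image depends only on the $i$-th coordinate of the argument.

**Problem 2.2 (Decentralized Observation Problem).** We are given a finite alphabet $\Sigma$, languages $K\subseteq L\subseteq\Sigma^*$, and *masks* $P_i\colon\Sigma\to O_i\cup\{\varepsilon\}$, extended to strings letter by letter. Strings in $K$ have colour $1$ and strings in $L-K$ have colour $0$. A *solution under* a rule $f$ with decision sets $D_i$ is a family of arbitrary functions $f_i\colon O_i^*\to D_i$ such that, for every $s\in L$,
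$$(f_1P_1(s),\dots,f_nP_n(s))$$
is a node of $f$ with the colour of $s$.

**Definition 2.3 (Types).** Consider a problem in which every event is erased by at least one mask.

- It has *type C* if $L$ is nonempty and prefix-closed. For this type both colours are called *tracked*.
- It has *type D* if $K$ is nonempty and prefix-closed. For this type only colour $1$ is tracked.

A string or node is tracked if its colour is. In either type, the tracked strings form a prefix-closed language.

**Problem 2.4 (Permissiveness).** Write $f\preceq_C g$ if every problem of type C that is solvable under $f$ is solvable under $g$, and define $\preceq_D$ likewise. For a fixed type and a fixed rule $g$, *comparison with $g$* is the problem of deciding, given a rule $f$, whether $f\preceq g$.

A statement without a subscript holds for each type separately.

Type C describes control. Let every controllable event be controlled by all agents, and let the legal language $E$ be nonempty and prefix-closed. By [2], a control problem splits into one observation problem for each controllable event $\sigma$, posed on the legal strings after which $\sigma$ is physically possible. If $\sigma$ is always possible, this problem is posed on $E$ and has type C. Conversely, a problem of type C becomes such a control problem when we add an unobservable self-loop $\sigma$ everywhere. It is the only controllable event, and it is legal exactly when the other events so far form a string in $K$.

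The same order results if $\sigma$ need not always be possible but the fused decision must be defined after every legal string. Indeed, a solution under $f$ then colours all of $E$, and so defines a problem of type C.

Type D describes diagnosis. Fault-free strings have colour $1$, and strings in which a fault is followed by at least $m$ events have colour $0$, the alarm. Remark 3.3 gives the converse translation.

**Remark 2.5.** If an event $\sharp$ seen by all agents is allowed, and $f$ has a tracked node $b$, the criterion of [1] remains valid. For every node $t$ take the string $t_1\cdots t_n\sharp$ with colour $f(t)$, where only agent $i$ sees $t_i$. Give all proper prefixes the colour of $b$. Under $f$, agent $i$ can issue $b_i$ until it sees $\sharp$, and then $t_i$. Any solution $(g_i)$ under $g$ gives the morphism $d\mapsto g_i(d\sharp)$.

## 3 An Approach to Derive the Hardest Problems from a Given Fusion Rule

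We let the decision graph act as a plant, in which each event changes the decisions of some, but not all, agents.

**Definition 3.1 (Walk Problem).** Let $b$ be a tracked node of a rule $f$ with decision sets $D_i$. The events of $W(f,b)$ are the tuples $e=(e_i)_{i\in N}$ with $e_i\in D_i$ and $\emptyset\ne N\subsetneq\mathcal N$. Agent $i$ sees $e_i$ if $i\in N$ and nothing otherwise.

A string $s$ *ends at* the tuple whose $i$-th coordinate is the last letter of $b_iP_i(s)$. It is a *walk* if each of its prefixes ends at a tracked node. The language $L$ consists of the walks and of all strings that end at an untracked node. Each string has the colour of the node at which it ends.

This problem has the type under consideration, and issuing the last letter solves it under $f$. For $n=2$ its masks are natural projections onto disjoint alphabets.

**Theorem 3.2.** *For rules $f$ and $g$ the following are equivalent:*

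1. *$f\preceq g$.*
2. *Every problem of the given type with finite $L$ that is solvable under $f$ is solvable under $g$.*
3. *$W(f,b)$ is solvable under $g$ for every tracked node $b$ of $f$.*

*In particular, the relation $\preceq$ is in $\Pi^0_1$: its complement is recursively enumerable.*

*Proof.* ($1\Rightarrow2$): This is immediate.

($2\Rightarrow3$): For each $m$, the restriction of $W(f,b)$ to strings of length at most $m$ is solvable under $g$. The families of local functions form a product of finite sets, which is compact, and each string imposes a closed condition. Hence one family satisfies all the conditions.

($3\Rightarrow1$): Let $(f_i)$ solve a problem of the given type. Since $\varepsilon$ is tracked, $b=(f_i(\varepsilon))_i$ is a tracked node. Agent $i$ can form the history of its own decisions,
$$\hat f_i(o_1\cdots o_m)=f_i(o_1)\,f_i(o_1o_2)\cdots f_i(o_1\cdots o_m).$$
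Given $s\in L$, delete the events that nobody sees. Replace each other event by $(f_iP_i(s'))_{i\in N}$, where $N$ is the set of agents that see it and $s'$ is the prefix that it ends.

In the resulting string $\hat s$, agent $i$ sees $\hat f_iP_i(s)$, and $\hat s$ ends at $(f_iP_i(s))_i$. If $s$ is tracked, so are its prefixes, and $\hat s$ is a walk. Thus $\hat s$ always belongs to $W(f,b)$ and has the colour of $s$. If $(\varphi_i)$ solves $W(f,b)$ under $g$, then $(\varphi_i\hat f_i)$ solves the given problem under $g$.

Finally, the finite counterexamples to (2) can be enumerated. ∎

**Remark 3.3.** A finite problem $(L,K)$ of type D can be posed as a diagnosis problem. Let $\sigma_F$ be an unobservable fault and let $\omega=\omega_1\cdots\omega_n$, where $\omega_i$ is a new event seen only by agent $i$. Take as plant the prefix closure of $K\omega^*\cup\sigma_F(L-K)\omega^*$.

A solution of $(L,K)$ that ignores the $\omega_i$ diagnoses this plant with delay $\max_{s\in L}|s|$. If $(g_i)$ diagnoses it with any delay $m$, then $p\mapsto g_i(p\,\omega_i^m)$ solves $(L,K)$. By Theorem 3.2, $\preceq_D$ is therefore the comparison on diagnosis problems without a globally observed event, whether or not the delay is prescribed.

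**Definition 3.4 (Morphism Test).** Two tracked nodes are *linked* if they agree in some coordinate. For a tracked node $b$, the rule $f_b$ keeps the nodes connected to $b$ by links, together with all untracked nodes. The pair $(f,g)$ *passes the morphism test* if there is a morphism $f_b\to g$ for every tracked $b$.

Walks from $b$ stay in $f_b$, so passing the test implies $f\preceq g$. We call the test *exact for $g$* if the converse holds for every $f$.

**Example 3.5.** Let $n=2$ and let $\oplus$ be exclusive-or. Then $f\preceq_C\oplus$ if and only if the colours of any four nodes $(x,y),(x',y),(x,y'),(x',y')$ of $f$ have an even sum.

For necessity, consider the walks $\varepsilon$, $x'$, $y'$ and $x'y'$ from $(x,y)$. Each local observation occurs twice, so the four fused decisions have an even sum.

For sufficiency, put $\delta_1(x,x')=f(x,y)\oplus f(x',y)$ for any $y$ for which both are defined, and $0$ if there is none. The condition makes this independent of $y$. Define $\delta_2$ symmetrically. The agents start with the bits $f(b)$ and $0$, and agent $i$ adds $\delta_i$ at each change that it sees. This solves $W(f,b)$.

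Now let $f$ be defined on the six pairs $x\ne y$ in $\{0,1,2\}^2$, with colour $1$ only at $(0,1)$. The condition holds, and the six nodes are connected by links. Each decision occurs in exactly two nodes, so a morphism to $\oplus$ would make the sum of all six colours even. Hence the morphism test is not exact for $\oplus$.

## 4 A Dichotomy for Comparing Fusion Rules

A translation with memory assigns to each $f$-decision a set of $g$-decisions, namely those used after its various histories. The next definition records what such sets must satisfy.

**Definition 4.1 (Power System).** The decisions of agent $i$ in $Q(g)$ are the nonempty sets of its decisions in $g$. A tuple $(S_1,\dots,S_n)$ is a node of colour $v$ in the following cases:

- $v$ is tracked, and every element of every $S_i$ occurs in a node of $g$ of colour $v$ that lies in $S_1\times\dots\times S_n$;
- $v$ is untracked, and every tuple in $S_1\times\dots\times S_n$ is a node of $g$ of colour $v$.

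**Lemma 4.2.** *If $W(f,b)$ is solvable under $g$, there is a morphism $f_b\to Q(g)$.*

*Proof.* Let $(\varphi_i)$ be a solution. For a decision $d$ of agent $i$, let $H(d)$ be the set of its observations of walks that end with $i$-th coordinate $d$. If there are no such walks, let $H(d)=\{d\}$. Put $S(d)=\varphi_i(H(d))$.

Let $t$ be a tracked node of $f_b$. Some walk ends at $t$, so every $p\in H(t_i)$ is the observation of a walk with final $i$-th coordinate $t_i$. Append the event $(t_j)_{j\ne i}$ to that walk. The new walk ends at $t$, and agent $i$ still sees $p$. The decisions issued on it form a node of colour $f(t)$ in $\prod_jS(t_j)$ that contains $\varphi_i(p)$.

Let $t$ be untracked. Any observations $p_i\in H(t_i)$ can be spelled out with single-agent events, and the resulting string ends at $t$. Hence every tuple in $\prod_jS(t_j)$ has colour $f(t)$. ∎

**Definition 4.3.** A rule $g$ *can overrule* agent $j$ if it has a tracked node $o$ with the following property: for every tracked node $t$, replacing $o_j$ by $t_j$ in $o$ gives a node with the colour of $o$.

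For example, in three-agent majority voting, two agreeing votes overrule the third.

**Theorem 4.4.** *Let $g$ be a rule, possibly partial, and fix either type.*

1. *If there is a morphism $Q(g)\to g$, the morphism test is exact for $g$.*
2. *If there is none, and $g$ can overrule some agent, comparison with $g$ is undecidable. More precisely, it is $\Pi^0_1$-complete.*

By the Novikov–Boone theorem [21, Chapter 12], there is a finitely presented group $G$ such that the halting problem many-one reduces to the question of whether a word $w$ equals $1$ in $G$. We fix such a group.

**Lemma 4.5.** *Let $g$ be a rule that can overrule some agent, and let $g'$ be a rule with no morphism $Q(g)\to g'$. From a word $w$ one can compute a rule $f_w$ such that*
$$w\ne1\text{ in }G\ \Longrightarrow\ f_w\preceq g,\qquad\qquad w=1\text{ in }G\ \Longrightarrow\ f_w\not\preceq g'.$$

The proof occupies Sections A.1–A.4.

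*Proof of Theorem 4.4.* For (1), if $f\preceq g$, then Theorem 3.2 and Lemma 4.2 give morphisms $f_b\to Q(g)\to g$. For (2), apply Lemma 4.5 with $g'=g$. Membership in $\Pi^0_1$ is part of Theorem 3.2. ∎

For control with a total rule $g$, the overruling assumption can be removed and the boundary described explicitly.

**Definition 4.6.** A total rule is a *priority rule* if the decisions of all agents can be ranked in one linear order, and each given a colour, so that every tuple has the colour of its highest coordinate. A total two-agent rule is an *exclusive-or* if it has the form $\chi_1(x)\oplus\chi_2(y)$ with both $\chi_i$ onto $\{0,1\}$.

Priority rules are decision lists [20] whose tests each involve one agent.

**Theorem 4.7.** *Let $g$ be a total rule, and consider type C.*

1. *If $g$ is a priority rule, the morphism test is exact for $g$.*
2. *If $n=2$ and $g$ is an exclusive-or, comparison with $g$ is decidable, but the morphism test is not exact.*
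3. *In every other case, comparison with $g$ is $\Pi^0_1$-complete.*

*Proof.* (1): Send each set to its highest element. Let $(S_i)$ be a node of $Q(g)$ of colour $v$, and let $d$ be the highest element of $\bigcup_iS_i$. Then $d$ is the highest coordinate of some node of colour $v$, so $d$ has colour $v$. It is also the highest coordinate of the image of $(S_i)$. We thus have a morphism $Q(g)\to g$.

(2): There are morphisms between $g$ and $\oplus$ in both directions, so Example 3.5 applies.

(3): Call a nonempty box $S_1\times\dots\times S_n$ *mixed* if each of its decisions occurs within it in tuples of both colours. It suffices to find a restriction $g_0$ of $g$ to a box such that $g_0$ can overrule an agent and contains a mixed box. Then $Q(g_0)$ has a tuple of both colours, and so has no morphism to $g$. Since $g_0\preceq g$, Lemma 4.5 applied to $(g_0,g)$ gives the result.

First, $g$ has a mixed box. Start from the full box. While it is nonempty and some decision occurs in it with only one colour, give that decision this colour and the highest unused rank, and remove it. If the box becomes empty, the colour of every tuple is that of its first removed coordinate, and $g$ is a priority rule. So the process stops at a mixed box $B$.

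Suppose $n\ge3$. A *line* of $B$ is obtained by fixing all coordinates but one. If some line has only one colour, $g|_B$ can overrule the corresponding agent. Otherwise shrink $S_1$ to a single decision. In the smaller box, every decision of an agent $j$ lies on a line of $B$ in a direction other than $1$ and $j$. So this box is mixed, and the restriction to it trivially overrules agent $1$.

Suppose $n=2$, and view $g$ as a matrix. The rows of $B$ do not form a chain in the entrywise order, since a $1$ in the least row would give a constant column. So there are rows $x,x'$ and columns $y,y'$ with
$$g(x,y)=g(x',y')=1,\qquad g(x,y')=g(x',y)=0.$$
Call this a *cross*; it is a mixed box. If the two rows of some cross agree in a column, adding that column to the cross gives the required $g_0$. The same holds with rows and columns exchanged.

Otherwise the two rows of every cross are complementary in all of $g$, and so are the two columns. Every column then forms a cross on the rows $x,x'$ with $y$ or with $y'$. Hence every column equals column $y$ or its complement. This makes $g$ an exclusive-or, which was excluded. ∎

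**Example 4.8 (Control).** The conjunctive and disjunctive rules are priority rules. So is an inference rule with finitely many ambiguity levels, once ties are resolved in a fixed order. The morphism test is exact for these.

For $k$-out-of-$n$ voting with $1<k<n$, the full box is mixed. Comparison with any such rule is undecidable.

Partial inputs $f$ are essential here. If $f$ is total, every string $t_1\cdots t_n$ of single-agent events is a walk, so any solution of $W(f,b)$ gives a morphism $d\mapsto\varphi_i(d)$.

**Example 4.9 (Diagnosis).** For type D the boundary moves. Suppose that each agent's decisions can be linearly ordered so that lowering a coordinate of a node of colour $1$ gives a node of colour $1$. Then $S\mapsto\min S$ is a morphism $Q(g)\to g$. So the test is exact for all weighted voting rules.

Next consider $r$ conjunctive diagnosers in parallel, in the style of [8]. Each agent issues a subset of $\{1,\dots,r\}$, and the rule $g_r$ gives colour $0$ exactly when all $n$ subsets share an element. An empty set overrules the other agents. We claim that *the test is exact if $r=1$ or $n=r=2$, and that comparison with $g_r$ is undecidable otherwise.*

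The case $r=1$ is a voting rule. For $n=r=2$, let $h_i(S)$ be the first member of $S$ in the order $\emptyset,\{i\},\{3-i\},\{1,2\}$. This preserves colour $0$, because $h_i(S)\in S$. In a node $(S_1,S_2)$ of colour $1$, either some $S_i$ contains $\emptyset$, or both $S_i$ have one member, or both equal $\{\{1\},\{2\}\}$. In each case the images are disjoint.

In the remaining cases, suppose that $h\colon Q(g_r)\to g_r$ is a morphism. Then $d\mapsto h_i(\{d\})$ is an endomorphism of $g_r$. It is an automorphism, since $g_r$ is total and any two decisions of an agent are distinguished by some decisions of the others. Composing with its inverse, we may assume that $h_i(\{d\})=d$. For a two-element set $T$, let $S_T$ consist of its two singletons.

Let $n\ge3$ and $T=\{1,2\}$. A tuple with $S_T$ in one position and $\{T\}$ elsewhere has colour $0$. With $S_T$ in two positions it has colour $1$. So the $n$ sets $h_i(S_T)\cap T$ are nonempty and pairwise disjoint, which is impossible.

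Let $n=2$ and $r\ge3$, and let $T$ range over the two-element subsets of $\{1,2,3\}$. The tuples $(S_T,\{T\})$ and $(\{T\},S_T)$ have colour $0$. So $U_i=\bigcup_Th_i(S_T)$ meets every $T$, and contains two elements of $\{1,2,3\}$. But every $(S_T,S_{T'})$ has colour $1$, so $U_1\cap U_2=\emptyset$. This is again impossible.

For diagnosis, undecidability does not depend on partial rules.

**Theorem 4.10.** *Given two total two-agent rules $f$ and $g$, deciding whether $f\preceq_Dg$ is $\Pi^0_1$-complete.*

The proof is in Section A.5.

## 5 Conclusion

On prefix-closed problems without a globally observed event, permissiveness is characterized by translations with memory. For a rule $g$ that can overrule an agent, the existence of one morphism, $Q(g)\to g$, determines whether comparison with $g$ reduces to morphisms or is undecidable. For control with total $g$, the classification is complete.

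In the undecidable cases, working by examples and proofs cannot close the gap. A finite counterexample exists whenever $f\not\preceq g$, but no computable function of $f$ bounds its size. Moreover, no sound effective proof system proves all true statements $f\preceq g$.

Some rules remain unclassified. They are those that can overrule no agent and have no morphism $Q(g)\to g$, apart from the total rules in control. We have also not classified narrower classes of sensors for $n\ge3$, or the order obtained by requiring finite-state agents on infinite languages.

## A Appendix

We prove Lemma 4.5 and then Theorem 4.10. The rule $f_w$ contains a system $X$ that has no morphism to $g'$, and it lets the agents keep consistent coordinates in a group. If $w\ne1$, the coordinates unfold $X$ into a forest, on which $g$ succeeds. If $w=1$, a sparse version of $X$ appears inside a walk problem and defeats $g'$.

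### A.1 Sparse systems

The *incidence graph* $J(X)$ of a system has the decisions and the tracked nodes as vertices. Each tracked node is adjacent to its $n$ coordinates. We include the standard probabilistic proof of the following form of the sparse incomparability lemma [15–17].

**Lemma A.1.** *Let $X$ be a system with no morphism to a rule $g'$. There is $\Delta\ge2$ such that for every $\ell\ge4$ some system $Y$ has a morphism to $X$, has none to $g'$, and has an incidence graph of maximum degree at most $\Delta$ with no cycle of length at most $\ell$.*

*Proof.* Let $\tau$ be the number of tracked nodes of $X$, and let $q$ bound the sizes of the decision sets of $g'$. Put $C=8nq^n$ and $\Delta=2n\tau^2C^2+n$. Let $Y_i=X_i\times\{1,\dots,m\}$ with $m$ large. Above each untracked node take all tuples. Above each tracked node draw $Cm$ tuples independently and uniformly. Colours are inherited, and different draws count as different vertices.

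Fix a tracked node $t$ and sets $A_i\subseteq\{t_i\}\times\{1,\dots,m\}$ of size at least $m/q$. The number of draws for $t$ in $\prod_iA_i$ is binomial with mean at least $8nm$. By Chernoff's bound it is at most $4nm$ with probability at most $e^{-nm}$. There are at most $\tau2^{nm}$ such boxes. So with probability tending to $1$, each contains more than $4nm$ draws.

Call a draw *bad* if it lies on a cycle of length at most $\ell$ or contains a decision of degree above $\Delta$. The expected number of cycles of length $2j$ is at most $(\tau Cm)^jn^jm^{-j}$, which does not depend on $m$. A given coordinate of a given draw is shared by at most $\tau C$ other draws in expectation. By Markov's inequality, the expected number of draws that are bad through a degree is at most $\tau Cm\cdot n\tau C/\Delta\le m/2$.

Hence, for large $m$, with probability at least $1/2$ there are at most $2m$ bad draws. Choose an outcome with both properties and delete the bad draws. Every box still contains a draw.

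Suppose there were a morphism $Y\to g'$. Send each decision $x$ of $X$ to a most frequent value of this morphism on $\{x\}\times\{1,\dots,m\}$. The box property shows that tracked nodes are preserved. Untracked nodes are preserved because all tuples above them were taken. This gives a morphism $X\to g'$, a contradiction. ∎

### A.2 The rule $f_w$

Renumber the agents so that $g$ overrules agent $1$, by means of the node $o$.

Apply Lemma A.1 to $Q(g)$ with $\ell=4$. We obtain a system $X$ with a morphism $x\mapsto S(x)$ to $Q(g)$ and none to $g'$. It is a rule. For type C, a tuple with both colours would give a $4$-cycle. For type D, $Q(g)$ is already a rule.

Let $\Delta$ be given by Lemma A.1 for $X$, and fix an ordered set $V$ of $\Delta^{11}$ *names*. None of this depends on $w$.

Write $G=\langle A\mid R\rangle$ with $R$ finite and closed under inverses. Take a new letter $z_{t,i}$ for each tracked node $t$ of $X$ and each agent $i$. Let $F$ be the free group on $A$ and the new letters, and let $\Gamma$ be its quotient by the relators $R$. Thus $\Gamma$ is the free product of $G$ and a free group. Lengths always refer to reduced words in $F$. Put
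$$a_{t,i}=w^{-1}z_{t,i}^{-1}\,w\,z_{t,i}.$$

If $w=1$ in $G$, every $a_{t,i}$ is trivial in $\Gamma$. If $w\ne1$, the $a_{t,i}$ freely generate a free subgroup of $\Gamma$. This holds because the kernel of $G_1*G_2\to G_1\times G_2$ is free on the commutators $\alpha^{-1}\beta^{-1}\alpha\beta$ with $1\ne\alpha\in G_1$ and $1\ne\beta\in G_2$ [22, I.1.3].

Let $\lambda$ be the greatest length of a relator or of an $a_{t,i}$, and put $k=2\lambda+3$. For $\alpha,\beta\in F$, write $\alpha\approx\beta$ if $\alpha\beta^{-1}$ is $1$ or equals $\xi\rho\xi^{-1}$ with $\rho\in R$ and $|\xi|\le4k$. This relation is symmetric and decidable, and it implies equality in $\Gamma$.

A *chart* $(\theta,u)$ consists of:

- *weights* $\theta\colon V\to\{0,1,2,3\}$, at least one of which is $3$;
- an *entry* $u(v)\in F$ of length at most $4k+1$ for each name $v$ of positive weight.

One may think of $u(v)$ as the position of a landmark relative to the agent. Charts $(\theta_i,u_i)_{i\in\mathcal N}$ *fit with offsets* $a_1,\dots,a_n\in F$ if each $|a_i|\le k$ and, for all $i,j,v$,
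$$|\theta_i(v)-\theta_j(v)|\le1,\qquad a_iu_i(v)\approx a_ju_j(v)\ \text{ whenever both weights are positive.}$$

A decision of agent $i$ in $f_w$ is a chart together with a *mark* in $X_i\cup\{*\}$. The nodes are of three kinds.

- **(N1)** Agents $2,\dots,n$ have mark $*$. The mark of agent $1$ is $*$ or occurs in a tracked node of $X$. The charts fit with some offsets. The colour is $g(o)$.
- **(N2)** The marks form a tracked node $t$ of $X$, and the charts fit with offsets $a_{t,1},\dots,a_{t,n}$. The colour is that of $t$.
- **(N3)** The marks form an untracked node of $X$. The colour is that of this node.

The kinds are mutually exclusive, so $f_w$ is a rule. It is finite and computable from $w$. Its tracked nodes are those of kinds (N1) and (N2).

### A.3 The case $w\ne1$

Let $b$ be any tracked node of $f_w$. We solve $W(f_w,b)$ under $g$.

**Coordinates.** Agent $i$ keeps an element $\gamma_i\in\Gamma$. Initially the $\gamma_i$ are offsets with which the charts of $b$ fit. When its chart changes from $(\theta,u)$ to $(\theta',u')$, the agent takes the first name $v$ with $\theta(v)=3$. If $\theta'(v)>0$, it replaces $\gamma_i$ by $\gamma_iu(v)u'(v)^{-1}$. Otherwise it keeps $\gamma_i$.

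We claim that after every walk
$$\gamma_iu_i(v)=\gamma_ju_j(v)\ \text{ in }\Gamma\quad\text{whenever }\theta_i(v),\theta_j(v)>0.\tag{1}$$

Suppose that the current charts fit with offsets $(a_i)$. For any name $v$ of positive weight for both $i$ and $j$, the equation in (1) is equivalent to $\gamma_ia_i^{-1}=\gamma_ja_j^{-1}$. Such a name always exists. Therefore (1) holds if and only if
$$\gamma_ia_i^{-1}\ \text{ does not depend on }i.\tag{2}$$
In particular, (1) holds initially.

Consider one more event of a walk, and an agent $j$ that does not see it. Use primes for the new values. For any agent $i$, let $v$ be the first name with $\theta_i(v)=3$. The charts fit before and after the event, so $\theta_j(v)\ge2$ and $\theta'_i(v)\ge1$. Whether or not $i$ sees the event,
$$\gamma'_iu'_i(v)=\gamma_iu_i(v)=\gamma_ju_j(v)=\gamma'_ju'_j(v).$$
Hence $\gamma'_i(a'_i)^{-1}=\gamma'_j(a'_j)^{-1}$ for every $i$. This proves the claim.

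**A forest.** Consider the graph on the pairs $(y,\gamma)$, with $y$ a vertex of $J(X)$ and $\gamma\in\Gamma$, in which $(t,\gamma)$ is adjacent to $(t_i,\gamma a_{t,i})$. Distinct edges at a vertex project to distinct edges of $J(X)$. A cycle would therefore give a nonempty reduced word in the $a_{t,i}$ that is trivial in $\Gamma$. So the graph is a forest.

Root each tree at a pair $(x,\gamma)$ with $x$ a decision, and choose any value $\psi(x,\gamma)\in S(x)$. Work outwards. On reaching $(t,\gamma)$, exactly one of its neighbours has a value. Since $(S(t_i))_i$ is a tracked node of $Q(g)$, we can choose values in the sets $S(t_i)$ for the other neighbours so that
$$\bigl(\psi(t_i,\gamma a_{t,i})\bigr)_i\ \text{ is a node of }g\text{ with the colour of }t.\tag{3}$$

**The solution.** Agent $i$ issues $o_i$ if its current mark is $*$, and $\psi(x,\gamma_i)$ if its mark is $x$. We check the three kinds of final node.

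For a walk ending in (N1), agent $1$ issues a coordinate of a tracked node of $g$, and the others overrule it. For a walk ending in (N2), condition (2) gives $\gamma_i=\gamma a_{t,i}$ for a common $\gamma$, and (3) applies. For a string ending in (N3) with marks $t$, every tuple in $\prod_iS(t_i)$ has the required colour.

By Theorem 3.2, $f_w\preceq g$.

### A.4 The case $w=1$

A derivation of $w=1$ may need words far longer than $k$. The next lemma spreads those words over a large tree-like neighbourhood, so that every label stays short.

A *labelling* $c$ of a graph assigns an element $c(y,y')\in F$ to each oriented edge, with $c(y',y)=c(y,y')^{-1}$. It is *$m$-bounded* if all labels have length at most $m$. For a map $\eta$ from the vertices to $F$, put
$$c^\eta(y,y')=\eta(y)^{-1}c(y,y')\,\eta(y').$$
A *shift* at a vertex $z$ replaces $c$ by $c^\eta$, where $\eta(z)$ has length $1$ and $\eta=1$ elsewhere. A *rewrite* replaces a label belonging to $R$ by $1$ on one edge.

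**Lemma A.2.** *Suppose $w=1$ in $G$. There is an $\ell$ with the following property. On any finite graph with no cycle of length at most $\ell$, every labelling by the elements $1$ and $a_{t,i}^{\pm1}$ can be turned into the constant labelling $1$ by shifts and rewrites, through $k$-bounded labellings.*

*Proof.* We use the Cayley tree of $F$, in which the distance between vertices $\alpha$ and $\beta$ is $|\alpha^{-1}\beta|$.

*Step 1. If $c$ and $c^\eta$ are $(2\lambda+1)$-bounded, they are connected by shifts through $k$-bounded labellings.*

Let $\eta_s(y)$, for $0\le s\le1$, move at constant speed from $1$ to $\eta(y)$ in the tree. In a tree, the distance between two constant-speed geodesics is a convex function of time [23, II.2.2]. So the distance between $\eta_s(y)$ and $c(y,y')\eta_s(y')$ never exceeds $2\lambda+1$.

Shift at $y$ whenever $\eta_s(y)$ reaches a new vertex of the tree, breaking ties arbitrarily. The accumulated shift at $y$ stays within distance $1$ of $\eta_s(y)$. All labels therefore have length at most $2\lambda+3=k$.

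*Step 2. Let $M\ge1$, and suppose there is no cycle of length at most $2M+1$. Let $c$ be $\lambda$-bounded away from an edge $pq$. Given $\beta,\beta'$ of length at most $M$, there is $\eta$ with $\eta(p)=\beta$ and $\eta(q)=\beta'$ such that $c^\eta$ is $(2\lambda+1)$-bounded away from $pq$.*

After $pq$ is removed, the balls of radius $M$ about $p$ and $q$ are disjoint induced trees. For $y$ at depth $j$ in the first, let $\pi(y)$ be the product of the labels from $p$ to $y$. Let $\pi'(y)$ be the point nearest to $\pi(y)$ in the ball of radius $(\lambda+1)j$ about $\beta$ in the Cayley tree. Put $\eta(y)=\pi(y)^{-1}\pi'(y)$.

Then $\eta(p)=\beta$. At depth $M$ we have $\eta=1$, since $|\beta^{-1}\pi(y)|\le M+\lambda M$. On an edge of the ball, $c^\eta(y,y')=\pi'(y)^{-1}\pi'(y')$. This has length at most $\lambda+(\lambda+1)$: projection onto a fixed ball of a tree does not increase distances, and the two radii differ by $\lambda+1$.

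Treat $q$ in the same way, and put $\eta=1$ elsewhere. Every remaining edge other than $pq$ has $\eta=1$ at both ends.

*Step 3. Clearing the edges.*

Write each $a=a_{t,i}$ in $F$ as $\prod_{j=1}^r\beta_j\rho_j\beta_j^{-1}$ with $\rho_j\in R$. Let $\alpha_j$ be the product of the factors after the $j$-th, so that $\alpha_0=a$ and $\alpha_r=1$. Choose $M\ge1$ to bound the lengths of all $\beta_j$ and $\alpha_j^{-1}\beta_j$, for all $a$. Put $\ell=2M+1$.

Suppose $c(p,q)=a$, and let $c_j$ be $c$ with this label replaced by $\alpha_j$. Step 2 gives $\eta_j$ with $\eta_j(p)=\beta_j$ and $\eta_j(q)=\alpha_j^{-1}\beta_j$. The labellings $c_{j-1}^{\eta_j}$ and $c_j^{\eta_j}$ have labels $\rho_j$ and $1$ on $pq$, and agree elsewhere. Every term of
$$c_0,\quad c_0^{\eta_1},\quad c_1^{\eta_1},\quad c_1^{\eta_2},\quad\dots,\quad c_r^{\eta_r},\quad c_r$$
is $(2\lambda+1)$-bounded, and consecutive terms are connected by Step 1 or by a rewrite. This clears $pq$ and restores all other labels. Repeat for each edge. ∎

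Take $\ell\ge10$ as in Lemma A.2. Lemma A.1 gives a system $Y$ with a morphism $h\colon Y\to X$ and none to $g'$, such that $J=J(Y)$ has degree at most $\Delta$ and no cycle of length at most $\ell$. Label $J$ by $c_*(t,t_i)=a_{h(t),i}$.

An *atlas* gives a chart to every decision of $Y$, so that the charts on each tracked node fit with some offsets. Two atlases are *joined* if one can pass from one to the other through atlases, changing one chart at a time. The *constant atlas* uses everywhere the chart with all weights $3$ and all entries $1$.

**Lemma A.3.** *The constant atlas is joined to an atlas whose charts fit on every tracked node $t$ with offsets $(a_{h(t),i})_i$.*

*Proof.* A *naming* $\kappa$ gives each decision of $Y$ a name, so that distinct decisions within distance $10$ in $J$ have distinct names. A ball of radius $10$ has fewer than $|V|$ vertices. So namings exist, and each leaves some name unused within distance $10$ of any given decision.

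Two vertices $y,z$ at distance at most $5$ are connected by a unique path of length at most $5$. For a $k$-bounded labelling $c$, let $c[y,z]$ be the product of its labels. For decisions $y,z$, whose distance is even if finite, put
$$\mu_z(y)=\max\{0,\ 3-\operatorname{dist}(y,z)/2\}.$$

Define $\mathcal A(c,\kappa)$ as follows. For each decision $z$ within distance $4$ of $y$, the chart of $y$ gives the name $\kappa(z)$ weight $\mu_z(y)$ and entry $c[y,z]$. All other weights are $0$.

The decisions within distance $5$ of a tracked node $t$ have distinct names. For each such $z$, the weights $\mu_z(t_i)$ differ by at most $1$, and
$$c(t,t_i)\,c[t_i,z]=c[t,z]\quad\text{whenever }\mu_z(t_i)>0.\tag{4}$$
So $\mathcal A(c,\kappa)$ is an atlas, with offsets $c(t,t_i)$. In particular, $\mathcal A(c_*,\kappa)$ has the offsets required by the lemma.

We show that each move $c\to c'$ of Lemma A.2 joins $\mathcal A(c,\kappa)$ to some $\mathcal A(c',\kappa')$.

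*A shift at a node* changes no chart.

*A rewrite* is handled by replacing the charts one at a time. Use the offset $c(t,t_i)$ for an old chart and $c'(t,t_i)$ for a new one. By (4), the products to be compared are $c[t,z]$ and $c'[t,z]$. The path from $t$ to $z$ has at most five edges and uses the rewritten edge at most once. Hence $c[t,z]\approx c'[t,z]$.

*A shift by $\delta$ at a decision $z$* uses a name $v'$ that is unused within distance $10$ of $z$. Introduce $v'$ into the charts of the decisions $y$ within distance $4$ of $z$, with entry $c[y,z]\delta$. Do this in three passes, one chart at a time, where pass $j$ raises the weight to $\min\{j,\mu_z(y)\}$. During a pass, weights on a common node differ by at most $1$, and the entries fit by (4).

Then remove the name $\kappa(z)$ from these charts by the same passes in reverse. Every chart keeps a weight $3$ throughout. Let $\kappa'$ be $\kappa$ with $z$ renamed to $v'$. The current atlas differs from $\mathcal A(c',\kappa')$ only in the chart of $z$, so one more change finishes the move.

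We finally reach an atlas in which all entries are $1$. For $j=1,2,3$, raise all weights below $j$ to $j$, one chart at a time, using $1$ for new entries. The charts fit throughout with offsets $1$, and we arrive at the constant atlas. ∎

Let $b_*$ be the node of kind (N1) in which every agent has mark $*$ and the constant chart. Fix a sequence of changes given by Lemma A.3, starting from the constant atlas. For a decision $y$ of $Y$, let $p_y$ list the successive new charts of $y$, each with mark $*$. Append one last letter, consisting of the final chart of $y$ with mark $h(y)$.

Let $t$ be a tracked node of $Y$. List the changes at its coordinates in order, as single-agent events. Then give agent $1$ its last letter. Finally, give agents $2,\dots,n$ their last letters in one event. Every proper prefix of this string ends in (N1), and the whole string ends in (N2). It is therefore a walk with the colour of $t$, in which agent $i$ sees $p_{t_i}$.

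For an untracked node $t$, spell out the strings $p_{t_i}$ with single-agent events. The result ends in (N3) and has the colour of $t$.

A solution $(\varphi_i)$ of $W(f_w,b_*)$ under $g'$ would thus give a morphism $y\mapsto\varphi_i(p_y)$ from $Y$ to $g'$. There is none, so $f_w\not\preceq g'$. This completes the proof of Lemma 4.5. ∎

### A.5 Proof of Theorem 4.10

Use the construction above for type D, with $n=2$ and $g=g'=g_3$ from Example 4.9. For a decision $d$ of agent $i$ in $f_w$, let its *list* be $S(x)$ if its mark is $x$, and $\{o_i\}$ if its mark is $*$.

Consider maps $(\varphi_i)$ that send each observation into the list of the agent's current decision. Such maps are automatically correct on untracked strings. By Sections A.3 and A.4, $w\ne1$ if and only if

> (†) some such maps give colour $1$ on every walk from $b_*$.

Let $H$ be the connected bipartite graph whose edges are the tracked nodes connected to $b_*$ by links. Let its vertices be $d_1,\dots,d_r$. The graph $H'$ has the vertices $(d_j,e)$ with $e$ in the list of $d_j$; these form the *fibre* of $d_j$. Two such vertices are adjacent when their first components are adjacent in $H$ and their second components have colour $1$ in $g$.

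Let $N$ be the number of vertices of $H'$, and put $M_j=(N+2)j$. For each $j$ and $1\le l\le M_j$, add to both graphs two adjacent new vertices $m_{j,l}$ and $m'_{j,l}$. Join $m_{j,l}$ to $d_j$ in $H$, and to the whole fibre of $d_j$ in $H'$. Let $\bar f$ and $\bar g$ be the total rules that have colour $1$ exactly on the edges of the two enlarged bipartite graphs. They are computable from $w$. We show that (†) holds if and only if $\bar f\preceq_D\bar g$.

($\Rightarrow$): Deleting the new letters from a walk of $W(\bar f,b_*)$ leaves a walk of $W(f_w,b_*)$. Indeed, by induction, the shortened walk ends at the current edge when that edge is in $H$. It ends at an edge containing $d_j$ when the current edge contains some $m_{j,l}$.

At a new vertex, let the agent issue that vertex. At $d_j$, let it issue $(d_j,\varphi_i(p))$, where $p$ is its shortened observation. This gives colour $1$ on walks. Every output lies above the current decision, and edges of $\bar g$ project to edges of $\bar f$, so colour $0$ is also correct.

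For any other base node, prefix a fixed walk from $b_*$ to that node. Theorem 3.2 gives $\bar f\preceq_D\bar g$.

($\Leftarrow$): Take a solution of $W(\bar f,b_*)$ under $\bar g$. Let $T(d)$ be the nonempty set of outputs issued at the vertex $d$ after walks. The proof of Lemma 4.2 gives two facts:

- If $d,d'$ are adjacent, every element of $T(d)$ has a neighbour in $T(d')$.
- If they are not adjacent, no edge joins $T(d)$ to $T(d')$.

So vertices whose sets intersect have the same neighbours. No two vertices of $\bar f$ have the same neighbours, and hence the sets $T(d)$ are pairwise disjoint.

We prove by downward induction on $j$ that $T(d_j)$ lies in the fibre of $d_j$. An element $u\in T(d_j)$ has degree at least $M_j$. New vertices of $\bar g$ have degree at most $N+1$, and vertices in the fibre of $d_{j'}$ have degree at most $M_{j'}+N$. So $u$ lies in the fibre of some $d_{j'}$ with $j'\ge j$.

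Suppose $j'>j$. By induction, an element of $T(d_{j'})$ lies in that same fibre. It has a neighbour in each of the $M_{j'}>N$ disjoint sets $T(m_{j',l})$, so one of these neighbours is a new vertex. That vertex is adjacent to the whole fibre, including $u$. Then $d_j$ is adjacent to some $m_{j',l}$, which is false. Hence $j'=j$.

Walks of $W(f_w,b_*)$ are walks of $W(\bar f,b_*)$. On their observations take the second components of the outputs, and on all other observations take any member of the list. These maps satisfy (†).

Thus $w\ne1$ if and only if $\bar f\preceq_D\bar g$. Membership in $\Pi^0_1$ follows from Theorem 3.2. ∎

## References

[1] K. Ritsuka and K. Rudie. "A Uniform Approach to Compare Architectures in Decentralized Discrete-Event Systems". arXiv:2210.16511, 2022.

[2] K. Ritsuka and K. Rudie. "Equivalence of Decentralized Observation, Diagnosis, and Control Problems in Discrete-event Systems". arXiv:2204.10792, 2022.

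[3] R. Cieslak, C. Desclaux, A. S. Fawaz and P. Varaiya. "Supervisory Control of Discrete-Event Processes with Partial Observations". *IEEE Trans. Automatic Control* 33.3 (1988).

[4] K. Rudie and W. M. Wonham. "Think Globally, Act Locally: Decentralized Supervisory Control". *IEEE Trans. Automatic Control* 37.11 (1992).

[5] J. H. Prosser, M. Kam and H. G. Kwatny. "Decision Fusion and Supervisor Synthesis in Decentralized Discrete-Event Systems". *Proc. American Control Conference*, 1997.

[6] T.-S. Yoo and S. Lafortune. "Decentralized Supervisory Control with Conditional Decisions: Supervisor Existence". *IEEE Trans. Automatic Control* 49.11 (2004).

[7] R. Kumar and S. Takai. "Inference-Based Ambiguity Management in Decentralized Decision-Making: Decentralized Control of Discrete Event Systems". *IEEE Trans. Automatic Control* 52.10 (2007).

[8] H. Chakib and A. Khoumsi. "Multi-Decision Supervisory Control: Parallel Decentralized Architectures Cooperating for Controlling Discrete Event Systems". *IEEE Trans. Automatic Control* 56.11 (2011).

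[9] Y. Wang, T.-S. Yoo and S. Lafortune. "Diagnosis of Discrete Event Systems Using Decentralized Architectures". *Discrete Event Dynamic Systems* 17.2 (2007).

[10] S. Tripakis. "Undecidable Problems of Decentralized Observation and Control on Regular Languages". *Information Processing Letters* 90.1 (2004).

[11] X. Yin. "Decentralized Decision-Making for Finite-State Systems over Finite Alphabets is Undecidable". arXiv:2606.18126, 2026.

[12] A. Cuvelier and R. Morvan. "A Dichotomy Theorem for Homomorphism Problems on Automatic Structures". arXiv:2602.18238, 2026.

[13] E. Gafni and E. Koutsoupias. "Three-Processor Tasks Are Undecidable". *SIAM J. Computing* 28.3 (1999).

[14] M. Herlihy and S. Rajsbaum. "The Decidability of Distributed Decision Tasks". *Proc. ACM Symposium on Theory of Computing*, 1997.

[15] T. Feder and M. Y. Vardi. "The Computational Structure of Monotone Monadic SNP and Constraint Satisfaction: A Study through Datalog and Group Theory". *SIAM J. Computing* 28.1 (1998).

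[16] J. Nešetřil and V. Rödl. "Chromatically Optimal Rigid Graphs". *J. Combinatorial Theory, Series B* 46 (1989).

[17] G. Kun. "Constraints, MMSNP and Expander Relational Structures". *Combinatorica* 33 (2013).

[18] M. O. Rabin. "Recursive Unsolvability of Group Theoretic Problems". *Annals of Mathematics* 67 (1958).

[19] J. Milnor. "Construction of Universal Bundles, II". *Annals of Mathematics* 63 (1956).

[20] R. L. Rivest. "Learning Decision Lists". *Machine Learning* 2 (1987).

[21] J. J. Rotman. *An Introduction to the Theory of Groups*. 4th ed. Springer, 1995.

[22] J.-P. Serre. *Trees*. Springer, 1980.

[23] M. R. Bridson and A. Haefliger. *Metric Spaces of Non-Positive Curvature*. Springer, 1999.
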